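# Restricted randomization with prescribed covariance: a sharp threshold for weakly correlated assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm experiment with equal assignment probabilities, the mean squared error of the usual estimator depends on the design only through the covariance matrix of the assignments. This matrix is easy to optimize, but the optimum need not belong to any design. We give a sufficient condition with a sharp constant. First, for every $\varepsilon>0$ there is a $c>0$, independent of the sample size, such that a correlation matrix is exactly the covariance of a design if its variance inflation factors are at most $2-\varepsilon$ and the squared off-diagonal entries of each row sum to at most $c$. The constant 2 is best possible, and an equally sharp condition holds for groups of equal size. Second, as the largest such row sum $\kappa$ tends to zero, every correlation matrix becomes attainable when it is moved a fraction $(1+o(1))\kappa$ of the way to independent assignment. This constant is also best possible. Finally, for covariates with small leverage, we find the least assignment correlation, in the sense of Nordin and Schultzberg, at every expected Mahalanobis imbalance above an explicit floor. The results are existence theorems, the designs need not be uniform on their support, and our constants $c$ are small.

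## 1 Introduction

Randomization makes treatment groups comparable on average, but any single draw leaves some imbalance. Experimenters therefore restrict the draw, by blocking, by rerandomizing (Morgan and Rubin, 2012) or by searching for well-balanced assignments (Kallus, 2018; Krieger et al., 2019).

Restrictions carry a risk. Nordin and Schultzberg (2022) measure it by the *assignment correlation*, the mean squared correlation between two assignment vectors of a design. They show that, when nothing is known about the outcomes, the variance of the mean squared error (MSE) grows linearly with this quantity. They propose to compute it for a given design and weigh it against covariate balance. This leaves open which combinations of balance and risk are possible at all.

Both sides of the trade-off are functions of the covariance matrix of the assignments, and optimizing them over all correlation matrices is a convex problem. The difficulty is to get back to a design. The covariance matrices of designs form an affine image of the cut polytope (Huber and Marić, 2017), and deciding membership is NP-hard (Pitowsky, 1991).

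Existing methods bridge this gap only in part. Taking the signs of a Gaussian vector (Emrich and Piedmonte, 1991; Goemans and Williamson, 1995; Guo et al., 2025) multiplies weak correlations by about $2/\pi$. Sequential linear prediction (Qaqish, 2003) is exact, but every predicted probability must stay between zero and one. The Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024) turns a correlation matrix $C$ into a design with covariance $\Sigma\preceq VC$, where $V$ is the largest variance inflation factor $(C^{-1})_{ii}$. Ercan (2026) obtains upper bounds in convex order. Bounds that lose a constant factor cannot settle the trade-off. For a sample of size $N$ the assignment correlation is about $1/N$, while balancing $d$ covariates need add only about $d/N^2$.

Our main result replaces $\Sigma\preceq VC$ by $\Sigma=C$ for every $V\le2-\varepsilon$, provided that the correlations are weak. Weakness is measured by a unit-level version of the assignment correlation, and the required level depends on $\varepsilon$ only. In words, a weakly correlated matrix is attainable if linear regression on the other units explains less than half of the variance of each unit's assignment, with a fixed margin. One half is the exact threshold. We also find the exact threshold under forced balance, where the groups must be equally large.

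It follows that the unit-level assignment correlation has a second meaning. When it is small, it gives, to first order, the largest fraction of a planned gain that can be lost because treatments are binary. We then apply the main result to two design problems with small covariate leverage. One is the trade-off of Nordin and Schultzberg. The other is the criterion that the Gram–Schmidt walk was built to control.

Section 2 sets up the framework and states the general results. Section 3 contains the two applications, and Section 4 discusses their scope. Proofs are in the supplementary material.

## 2 Theory of designs with prescribed covariance

There are $N$ units with fixed potential outcomes $Y_i(0)$ and $Y_i(1)$, and the estimand is the sample average treatment effect $\tau$. An assignment is a vector $z\in\{-1,1\}^N$, with $z_i=1$ if unit $i$ is treated. The estimator is $\hat\tau=\frac2N\sum_i z_iY_i^{\rm obs}$. It is the Horvitz–Thompson estimator, and it equals the difference in means when the groups have equal size. We treat two regimes together.

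| | Free group sizes | Forced balance ($N\ge4$ even) |
|---|---|---|
| Assignments $\mathcal Z$ | $\{-1,1\}^N$ | $\{z\in\{-1,1\}^N:\mathbf 1^\top z=0\}$ |
| Their span $\mathcal L$ | $\mathbb R^N$ | $\mathbf 1^\perp$ |
| Elementary moves $\mathcal V$ | $e_i$ | $e_i-e_j,\ i\ne j$ |
| Constant $\nu$ | $1$ | $N/(N-1)$ |

Let $\Pi$ be the orthogonal projection on $\mathcal L$. The uniform distribution on $\mathcal Z$, which we call complete randomization, has covariance $\Sigma_0=\nu\Pi$.

**Definition of a design.** A *design* is a probability distribution on $\mathcal Z$ under which $z$ and $-z$ are equally likely. Its covariance is $\Sigma=\mathbb E zz^\top$. A *target* is a positive semidefinite matrix with unit diagonal and range in $\mathcal L$. A target is *attainable* if it is the covariance of a design.

Nordin and Schultzberg use uniform distributions on subsets of $\mathcal Z$. Like Kallus (2018) and Harshaw et al. (2024), we allow unequal probabilities. The attainable targets form the convex hull of the matrices $zz^\top$, $z\in\mathcal Z$, and hence a compact set.

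With $y=(Y(0)+Y(1))/2$ we have $\hat\tau-\tau=\frac2Nz^\top y$, so
$$\operatorname{MSE}(\hat\tau)=\frac4{N^2}\,y^\top\Sigma y .$$
For independent draws $z,z'$ from the design, the assignment correlation is
$$\bar\varphi=\mathbb E\Big(\frac{z^\top z'}N\Big)^2=\frac1N+\frac1{N^2}\sum_i\sum_{j\ne i}\Sigma_{ij}^2. \tag{1}$$
The measure $\varphi$ of Nordin and Schultzberg leaves out identical and mirror pairs. For a design that is uniform on $H$ vectors, $\bar\varphi=2/H+(1-2/H)\varphi$. Their Theorem 4 then says that the variance of the MSE is proportional to $\bar\varphi-1/(N-1)$.

### 2.1 An obstruction and three measures of dependence

Consider forced balance with $m$ men and $m$ women, where $m\ge3$ is odd. Let $u_i=1$ for men and $u_i=-1$ for women. Blocking on gender would give correlation $-1/(m-1)$ within each group and zero between them. This is a valid target $R$, and $u^\top Ru=0$. But an odd group cannot be halved, so every design satisfies
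$$u^\top\Sigma u\ge4. \tag{2}$$
The correlations in $R$ are tiny when $m$ is large. Weak correlation alone is therefore not enough, and we must also limit how far some assignments determine others.

For a target $C$, define
$$\kappa(C)=\max_i\sum_{j\ne i}C_{ij}^2,\qquad \omega(C)=\max_i|C-I|_{ii},\qquad \rho(C)=\max_{v\in\mathcal V}\big(v^\top C^+v-\|v\|^2\big).$$
Here $|A|=(A^2)^{1/2}$ and $C^+$ is the pseudoinverse. We set $\rho(C)=\infty$ if the range of $C$ is smaller than $\mathcal L$.

By (1), $\kappa$ is the unit-level version of the assignment correlation, with a maximum in place of an average. It equals $1/(N-1)$ for complete randomization under forced balance, $1/(k-1)$ for even blocks of size $k$, and 1 for matched pairs. Jensen's inequality gives $\omega\le\sqrt\kappa$, and $|C-I|\preceq C+I$ gives $\omega\le2$. Since $C^2\preceq\lambda_{\max}(C)\,C$, we also have $\kappa\le\lambda_{\max}(C)-1$.

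The quantity $\rho$ measures predictability. With free group sizes, $1+\rho$ is the largest variance inflation factor. Thus $\rho<1$ says that each $z_i$ keeps more than half of its variance after linear regression on the other coordinates. Under forced balance, the others determine $z_i$, so one more unit $j$ is left out of the regression. The residual variance is then $1/(v^\top C^+v)$ with $v=e_i-e_j$. It is about $1/2$ under complete randomization, and $\rho<1$ says that it exceeds $1/3$.

### 2.2 The threshold for attainability

We impose two conditions on a target $C$.

**Condition 1.** $\rho(C)\le1-\varepsilon$.

**Condition 2.** $\omega(C)\log(2+\kappa(C))\le c$.

For $c\le1$, Condition 2 holds whenever $\kappa(C)\le c^2/2$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $c=c(\varepsilon)>0$ such that, in both regimes and for every $N$, each target satisfying Conditions 1 and 2 is attainable.*

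*Proof.* See the supplementary material.

The proof draws a small fractional assignment and rounds it without bias. Rounding adds a covariance matrix $U$ that we cannot compute. However, it can be arranged so that $U\preceq C$ and so that $C-U$ has a small diagonal. The remainder $C-U$ is then itself the covariance of a small fractional assignment, which we round in turn. The unknown matrices cancel when the successive designs are averaged.

**Remark 1.** The conditions do not bound the condition number of $C$. Even with small $\kappa$, they allow eigenvalues of order $1/N$, which express tight balance, and of order $\sqrt N$, which express deliberate clustering. The conclusion fixes the MSE for all potential outcomes at once.

Neither condition can be substantially relaxed.

**Theorem 2.** *In both regimes, the following hold for every $a>0$.*

*i) Some target with $\rho<1$ and $\kappa\le a$ is not attainable.*

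*ii) If $f$ is positive and nondecreasing with $f(x)/\log x\to0$ as $x\to\infty$, some target with $\rho\le a$ and $\omega f(\kappa)\le a$ is not attainable.*

*Proof.* See the supplementary material.

Part i) comes from parity obstructions such as (2). Part ii) rests on a construction of Alon et al. (2006).

### 2.3 The assignment correlation as the cost of binary treatments

A target that is not attainable can be repaired by moving it toward complete randomization. Let $s(R)$ be the smallest $s\in[0,1]$ for which $(1-s)R+s\Sigma_0$ is attainable. Define the excess unit-level assignment correlation
$$\Delta(R)=\kappa(R)-\kappa(\Sigma_0)=\max_i\|(R-\Sigma_0)e_i\|^2 .$$
Put $b=1$ for free group sizes and $b=4$ under forced balance.

**Theorem 3.**

*i) For every $\delta>0$ there is a $\kappa_0>0$ such that every target with $\kappa(R)\le\kappa_0$ satisfies*
$$s(R)\le(b+\delta)\,\Delta(R).$$
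*In neither regime can $b$ be replaced by a smaller number.*

*ii) There are absolute constants $c_1>0$ and $N_0$ such that every target with $N\ge N_0$ satisfies $1-s(R)\ge c_1/\log(2+\kappa(R))$. The order of this bound is best possible as $\kappa(R)\to\infty$.*

*Proof.* See the supplementary material.

Part ii) refines the $\log N$ bound of Nemirovski et al. (1999) and Charikar and Wirth (2004). Alon et al. (2006) gave a different refinement, in terms of sparsity. The main content is part i), where the loss tends to zero at an exact rate.

**Remark 2.** Let $F$ be a convex criterion, such as the expected MSE under a prior or the largest MSE over a bounded class of outcomes. Suppose that $R$ minimizes $F$ among targets with $\kappa\le k$, where $k\le\kappa_0$. By part i) and convexity, some design with $\kappa\le k$ satisfies
$$F(\Sigma)\le F(R)+(b+\delta)k\,\{F(\Sigma_0)-F(R)\}.$$
It keeps all but a fraction $(b+\delta)k$ of the gain promised by the convex relaxation.

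## 3 Implications for the design of experiments

### 3.1 Rerandomization and the price of balance

Assume forced balance. Let $P$ be the hat matrix of $d\ge1$ centered, linearly independent covariates, with leverages $h_i=P_{ii}$ and $h=\max_ih_i$. The Mahalanobis distance of Morgan and Rubin (2012) is $M=z^\top Pz/\nu$. Its mean under complete randomization is $d$. Define
$$q=d-\frac N{N-2}\sum_ih_i^2+\frac{d^2}{(N-1)(N-2)} .$$

**Theorem 4.** *Under forced balance, every design with $\mathbb EM=rd$ satisfies*
$$q\Big(\bar\varphi-\frac1{N-1}\Big)\ge\frac{(1-r)^2d^2}{(N-1)^2}. \tag{3}$$
*There is an absolute constant $c_2>0$ such that, if $h\le c_2$, then for every $r\in[6h,1]$ some design with $\mathbb EM=rd$ attains equality.*

*Proof.* See the supplementary material.

The least excess assignment correlation is thus quadratic in the share of imbalance removed. The covariates enter only through $d$ and $\sum_ih_i^2$, and uneven leverages raise the price. The number of covariates may be a small fixed fraction of $N$. Some floor on $r$ is necessary: in the example of Section 2.1, $h=1/N$ and (2) forces $r\ge4h(1-h)$.

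The lower bound holds at every sample size. Since $\sum_ih_i^2\ge d^2/N$, it shows that perfect balance requires $\bar\varphi\ge1/(N-1-d)$. For $N=50$ and $d=5$ this is about $0.0227$. With normal covariates, Nordin and Schultzberg report means of $0.0227$ for their strictest rerandomization and $0.0229$ for pair switching. Those designs leave little imbalance, so their assignment correlation is close to the least possible.

### 3.2 Algorithmic designs

Now let group sizes be free, and let $X$ be a covariate matrix with rows $x_i^\top$. Let $t^*$ be the smallest $t$ for which some design satisfies
$$\operatorname{MSE}(\hat\tau)\le\frac{4t}{N^2}\min_\beta\big(\|y-X\beta\|^2+\|\beta\|^2\big)\quad\text{for all }y. \tag{4}$$
This is the minimax problem of Kallus (2018) for the kernel $I+XX^\top$, and the balance–robustness criterion of Harshaw et al. (2024). The Gram–Schmidt walk guarantees $t^*\le1+\max_i\|x_i\|^2$. Let $\ell=\max_ix_i^\top(I+X^\top X)^{-1}x_i$ be the largest ridge leverage.

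**Theorem 5.** *Let group sizes be free. For every $\varepsilon\in(0,1)$ there is a $c_3>0$ such that, if $\max_i\|x_i\|^2\le1-\varepsilon$ and $\ell\le c_3$, then*
$$t^*=\frac1{1-\ell}.$$
*For every $a>1$, the formula fails for some covariates with $\max_i\|x_i\|^2=a$ and arbitrarily small $\ell$.*

*Proof.* See the supplementary material.

In the notation of Harshaw et al., the theorem covers robustness parameters above $1/2$ by a fixed margin. At the lower end of this range their guarantee is almost 2, while the exact optimum is almost 1.

## 4 Discussion

The assignment correlation was introduced to diagnose a design that has already been built. Our results show that it can also be chosen in advance. An experimenter who keeps its unit-level version small may optimize the covariance matrix as if treatments were continuous. Theorem 3 bounds the loss from doing so, and by Theorem 1 there is no loss when $\rho$ stays below one by a fixed margin.

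Several restrictions should be kept in mind. Our conditions concern the worst unit, so they exclude outliers with large leverage. The constant in the proof of Theorem 1 is $c(\varepsilon)=\exp(-O(\varepsilon^{-9}))$. It does not depend on $N$, but it is far too small to certify a design for 50 units. We prove existence and make no claim about running time. Finally, a covariance matrix fixes the MSE but not the distribution of the estimator, so inference needs a separate argument.

Two questions seem natural. One is whether the designs of Theorem 1 can be sampled efficiently with practical constants. The other is whether, with free group sizes, $s(R)\le\kappa(R)/(1+\kappa(R))$ holds for every target. The parity example in the proof of Theorem 3 would then be extremal at every odd sample size.

## Supplementary material

### Proof of theorem 1

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A probability density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq I$, has covariance at most $I$ (Brascamp and Lieb, 1976).

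The first lemma produces bounded vectors with a given covariance. For a related sharp result on sections of the cube, see Ball and Prodromou (2009).

**Lemma 1.** *There is an absolute constant $K$ with the following property. Let $\Gamma\succeq0$ satisfy $\Gamma_{ii}\le s$ and $(\Gamma^2)_{ii}\le m$ for all $i$, where $s>0$. Then there is a symmetric, finitely supported random vector $\xi$ with*
$$\mathbb E\xi\xi^\top=\Gamma,\qquad\|\xi\|_\infty^2\le Ks\log(2+m/s^2).$$

Such a vector necessarily lies in the range of $\Gamma$.

*Proof.* **Step 1: half of the covariance.** Suppose that $\Gamma\ne0$, $\Gamma_{ii}\le1$ and $\Gamma\preceq\Lambda I$, with $\Lambda\ge1$. Put $B^2=54\log(e\Lambda)$ and
$$w(t)=(1-r^3)_+^3,\qquad r=(|t|/B-1)_+ .$$
The function $w$ is even, log-concave and twice continuously differentiable. It equals 1 on $[-B,B]$ and vanishes outside $(-2B,2B)$. With $\psi=-\log w$, on that interval
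$$w\psi''=B^{-2}(1-r^3)(18r+9r^4)\le27B^{-2}\,1[|t|>B].$$

Write $\Gamma=LL^\top$, where $L$ has full column rank. Let $\zeta$ have density proportional to $e^{-V}$, where
$$V(\zeta)=\tfrac12\|\zeta\|^2+\sum_i\psi((L\zeta)_i),$$
and put $\xi=L\zeta$. Then $\xi$ is symmetric, $\|\xi\|_\infty\le2B$ and $\operatorname{Cov}\zeta\preceq I$.

The density of $\zeta$ is twice continuously differentiable and has compact support. Integration by parts gives $\mathbb E\,\zeta\nabla V^\top=I$ and $\mathbb E\,\nabla V\nabla V^\top=\mathbb E\nabla^2V$. Hence we have the Cramér–Rao bound
$$\operatorname{Cov}\zeta\succeq(\mathbb E\nabla^2V)^{-1}=\big(I+L^\top\operatorname{diag}(\mathbb E\psi''(\xi_i))L\big)^{-1}. \tag{A1}$$

Let $g\sim N(0,\Gamma)$. If $\Gamma_{ii}>0$, define $p(t)=\mathbb E[\prod_{j\ne i}w(g_j)\mid g_i=t]$. This function is even and log-concave, so it is nonincreasing in $|t|$. Therefore
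$$\mathbb E\psi''(\xi_i)=\frac{\mathbb E[(w\psi'')(g_i)\,p(g_i)]}{\mathbb E[w(g_i)\,p(g_i)]}\le\frac{27}{B^2}\,\frac{\Pr(|g_i|>B)}{\Pr(|g_i|\le B)}\le e^{-B^2/2}\le\frac1\Lambda .$$
If $\Gamma_{ii}=0$, the left side is zero. Since $L^\top L\preceq\Lambda I$, (A1) gives $\operatorname{Cov}\zeta\succeq I/2$. Thus $\Gamma/2\preceq\operatorname{Cov}\xi\preceq\Gamma$.

**Step 2: all of the covariance.** Keep the assumptions of Step 1 and put $\Gamma_0=\Gamma$. Given $0\preceq\Gamma_k\preceq2^{-k}\Gamma$, apply Step 1 to $2^k\Gamma_k$ and rescale. This gives $\xi^{(k)}$ with $\|\xi^{(k)}\|_\infty\le2^{1-k/2}B$ such that
$$\Gamma_{k+1}=\Gamma_k-\operatorname{Cov}\xi^{(k)}\quad\text{satisfies}\quad0\preceq\Gamma_{k+1}\preceq\Gamma_k/2 .$$
Take the $\xi^{(k)}$ independent. Their sum has covariance $\Gamma$ and is bounded by $7B$ in every coordinate. By scaling, every $\Gamma\succeq0$ with $\Gamma_{ii}\le s$ and $\Gamma\preceq\Lambda sI$ is the covariance of a symmetric vector with
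$$\|\xi\|_\infty^2\le K_1s\log(e\Lambda), \tag{A2}$$
where $K_1$ is absolute.

**Step 3: large eigenvalues.** By scaling, assume $s=1$, and put $n=2+m$. Split $\Gamma$ into spectral parts. Part 0 holds the eigenvalues up to $n$, and part $k\ge1$ holds those in $(2^{k-1}n,2^kn]$. For $k\ge1$, part $k$ is at most $\Gamma^2/(2^{k-1}n)$. So for every $k\ge0$, part $k$ has diagonal at most $2^{1-k}$ and norm at most $2^{1-k}4^kn$. Apply (A2) to each part and add independent vectors. The sum has covariance $\Gamma$, and its coordinates are bounded by
$$\sum_{k\ge0}\big(K_12^{1-k}\log(e4^kn)\big)^{1/2}\le(K\log n)^{1/2}.$$
By Carathéodory's theorem, a finitely supported vector has the same second moments and the same bound. A random sign makes it symmetric. ∎

The second lemma is the covariance bound for the Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024). We include a version of their argument because we also need it under forced balance.

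**Lemma 2.** *Let $J\succ0$ satisfy $v^\top Jv\le\alpha$ for all $v\in\mathcal V$. Let $p\in\mathbb R^N$, with an integer sum in the case of forced balance. Then there is a random vector $\hat p$ with $\hat p_i\in\{\lfloor p_i\rfloor,\lceil p_i\rceil\}$ such that*
$$\mathbb E\hat p=p,\qquad\hat p-p\in\mathcal L,\qquad\operatorname{Cov}\hat p\preceq\tfrac\alpha4J^{-1}.$$

*Proof.* Subtracting integer parts, assume $p\in[0,1]^N$. In this proof, lengths and orthogonality refer to the inner product $\langle a,a'\rangle_J=a^\top Ja'$. For a set $S$ of units, let $\mathcal L_S$ consist of the vectors in $\mathcal L$ supported on $S$, and let $\pi_S$ be the projection on $\mathcal L_S$.

Start at $p^{(0)}=p$. At step $t$, let $S_t$ be the set of non-integer coordinates, and stop if it is empty. Under forced balance it never has exactly one element. Let the pivot $k_t$ be the smallest index in $S_t$, and put $F_t=S_t\setminus\{k_t\}$. Let $d_t$ be the shortest vector in $\mathcal L_{S_t}$ whose coordinate $k_t$ equals 1. Then $d_t$ is orthogonal to $\mathcal L_{F_t}$. Also $\|d_t\|_J^2\le\alpha$, since an elementary move is a candidate.

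Set $p^{(t+1)}=p^{(t)}+\delta_td_t$. Here $\delta_t$ has conditional mean zero and takes the two extreme values that keep the point in $[0,1]^N$. The walk stops within $N$ steps, at a point $\hat p$.

Fix a vector $a$. Put $F_{-1}=\{1,\dots,N\}$ and
$$m_r=\|\pi_{F_{r-1}}a\|_J^2-\|\pi_{F_r}a\|_J^2 .$$
The sets $F_r$ decrease, so $m_r\ge0$ and $\sum_rm_r\le\|a\|_J^2$. Moreover, $m_r$ is known before $\delta_r$ is drawn.

Let $s$ be the first step with pivot $k_t$. Then $S_t\subseteq F_{s-1}$, so $d_t$ lies in $\mathcal L_{F_{s-1}}$ and is orthogonal to $\mathcal L_{F_t}$. By Cauchy–Schwarz, $\langle a,d_t\rangle_J^2\le\alpha\sum_{r=s}^tm_r$. Hence
$$\operatorname{Var}\langle a,\hat p\rangle_J=\mathbb E\sum_t\delta_t^2\langle a,d_t\rangle_J^2\le\alpha\,\mathbb E\sum_rm_r\sum_{t\ge r:\,k_t=k_r}\delta_t^2 .$$
The inner sum is the remaining quadratic variation of coordinate $k_r$, which is a martingale ending in $\{0,1\}$. Its conditional mean at step $r$ is at most $1/4$. The variance is therefore at most $\alpha\|a\|_J^2/4$. Taking $a=J^{-1}u$ gives $\operatorname{Var}(u^\top\hat p)\le\frac\alpha4u^\top J^{-1}u$ for every $u$. ∎

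**Constants.** Write $\omega=\omega(C)$ and $\kappa=\kappa(C)$. If $\omega=0$, then $C=I$ is the covariance of independent signs, so assume $\omega>0$. Choose, in this order:

- $\beta>0$ with $K\beta\log3\le1/4$, and $\eta=\varepsilon/16$;
- $\theta\in(0,\eta]$ with $K\theta\log(2+2/\theta)\le1/16$;
- $\gamma$, the reciprocal of a positive integer, with $\gamma^2\le\eta^2\theta/8$;
- an integer $T\ge1$ with $\gamma^{-1}(\beta T)^{-1/2}\le\eta^2\theta/8$.

Finally, take $c$ so small that Condition 2 implies
$$\omega\le4^{-T}\theta^2/16,\qquad K\omega\log(2+\kappa/\omega^2)\le1/16. \tag{A3}$$
This is possible because $\omega\le c/\log2$ and, for $\omega\le1$,
$$\omega\log(2+\kappa/\omega^2)\le\omega\log(2+\kappa)+2\omega\log(1/\omega).$$
All these constants depend only on $\varepsilon$, and one can take $T=O(\varepsilon^{-9})$.

Let $\Pi_a$ be the spectral projection of $C$ on the eigenvalues at most $a$. Let $G=(C-2I)_+$, so that $C-G$ has eigenvalues $\min(\lambda,2)$ where $C$ has eigenvalues $\lambda$.

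**Lemma 3.** *Let $x^{(0)}$ be a finitely supported random vector in $\mathcal L\cap[-\frac12,\frac12]^N$ with $\mathbb E(x_i^{(0)})^2=\theta$ for all $i$. Then there is a random $z\in\mathcal Z$ with $\mathbb E(z\mid x^{(0)})=x^{(0)}$ such that*
$$U=\mathbb E(z-x^{(0)})(z-x^{(0)})^\top\preceq C-G .$$

*Proof.* We use a flight phase and a landing phase, as in the cube method of Deville and Tillé (2004).

**Flight.** Put $\Pi_*=\Pi_{1-\theta/4}$. Since $\Pi_*\preceq(4/\theta)|C-I|$, (A3) gives $(\Pi_*)_{ii}\le4^{-T}\theta/4$.

For $t=0,\dots,T-1$, put $a_i^{(t)}=1-|x_i^{(t)}|$ and $D_t=\operatorname{diag}(a^{(t)})$. Let $Q_t$ be the orthogonal projection on the range of $D_t\Pi_*$. Given the past, use Lemma 1 to draw a symmetric $\xi^{(t)}$ with covariance $\beta(I-Q_t)$ and $\|\xi^{(t)}\|_\infty\le1/2$. Set
$$x^{(t+1)}=x^{(t)}+D_t\xi^{(t)} .$$
This is a martingale, and its increments are annihilated by $\Pi_*$. It stays in $\mathcal L$, because under forced balance $\mathbf 1$ is in the range of $\Pi_*$. Each step at most halves the distance to the boundary, so the martingale stays in the cube and $a_i^{(t)}\ge2^{-T}$ for $t<T$.

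If the columns of $Z$ are an orthonormal basis for the range of $\Pi_*$, then $Q_t=D_tZ(Z^\top D_t^2Z)^{-1}Z^\top D_t$. Hence $(Q_t)_{ii}\le4^T(\Pi_*)_{ii}\le\theta/4$. Adding the variances of the increments of coordinate $i$ gives
$$\beta(1-\theta/4)\sum_{t<T}\mathbb E(a_i^{(t)})^2\le\mathbb E(x_i^{(T)})^2-\theta\le1-\theta .$$
Consequently
$$\beta\sum_{t<T}\mathbb E(a_i^{(t)})^2\le1-3\theta/4. \tag{A4}$$

The covariance $U_1$ of $x^{(T)}-x^{(0)}$ is at most $\beta\sum_t\mathbb ED_t^2$, and $U_1\Pi_*=0$. By (A4),
$$U_1\preceq(1-3\theta/4)(I-\Pi_*). \tag{A5}$$
By concavity, $1-|x_i^{(t)}|$ is a supermartingale. So (A4) and Jensen's inequality also give
$$\mathbb E(1-|x_i^{(T)}|)\le(\beta T)^{-1/2}. \tag{A6}$$

**Landing.** Put $J=\eta I+C^+\Pi_\eta$. We have $1/\lambda\le(1+3\eta)(1-\lambda)^2/\lambda$ for $0<\lambda\le\eta$. Thus, for $v\in\mathcal V$,
$$v^\top C^+\Pi_\eta v\le(1+3\eta)\big\{(v^\top C^+v-\|v\|^2)+v^\top(C-I)v\big\}.$$
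The first term in braces is at most $1-16\eta$ by Condition 1. The second is either 0 or $-2C_{ij}$. It is at most $2\eta$, because
$$|C_{ij}|\le\big(|C-I|_{ii}\,|C-I|_{jj}\big)^{1/2}\le\omega\le\eta\qquad(i\ne j).$$
Since $\|v\|^2\le2$, we obtain $v^\top Jv\le\alpha:=1-9\eta$.

We round twice. First apply Lemma 2 to $x^{(T)}/\gamma$ and multiply the result by $\gamma$. This gives $x'\in\mathcal L\cap[-1,1]^N$, with coordinates in $\gamma\mathbb Z$, conditional mean $x^{(T)}$ and conditional covariance at most $\gamma^2\alpha J^{-1}$. If $|x_i'|<1$, then $1-|x_i'|\ge\gamma$. By concavity and (A6),
$$\Pr(|x_i'|<1)\le\gamma^{-1}(\beta T)^{-1/2}.$$

Next apply Lemma 2 to $p=(x'+\mathbf 1)/2$, whose sum is $N/2$ under forced balance, and put $z=2\hat p-\mathbf 1$. Then $z\in\mathcal Z$ has conditional mean $x'$. Its conditional covariance is at most $\alpha J^{-1}\preceq\eta^{-1}I$. Coordinates with $|x_i'|=1$ do not move, so this covariance is also at most $\eta^{-1}\operatorname{diag}(1[|x_i'|<1])$.

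The covariance $U_2$ of $z-x^{(T)}$ therefore satisfies both
$$U_2\preceq(1+\gamma^2)\alpha J^{-1}\qquad\text{and}\qquad U_2\preceq\eta^{-1}\big(\gamma^2+\gamma^{-1}(\beta T)^{-1/2}\big)I\preceq\frac{\eta\theta}4I .$$

For $u\in\mathcal L$, write $u_1=\Pi_\eta u$ and $u_2=u-u_1$. Note that $u_1^\top J^{-1}u_1\le u_1^\top Cu_1$ and $(1+\eta)(1+\gamma^2)\alpha\le1$. Using the first bound for $u_1$ and the second for $u_2$,
$$u^\top U_2u\le(1+\eta)u_1^\top U_2u_1+(1+\eta^{-1})u_2^\top U_2u_2\le u_1^\top Cu_1+\frac\theta2\|u_2\|^2. \tag{A7}$$

Martingale increments are uncorrelated, so $U=U_1+U_2$. By (A5) and (A7), on $\mathcal L$ the matrix $U$ is bounded by the function of $C$ with eigenvalues
$$\lambda\ \text{ if }\lambda\le\eta,\qquad\theta/2\ \text{ if }\eta<\lambda\le1-\theta/4,\qquad1-\theta/4\ \text{ if }\lambda>1-\theta/4 .$$
Each of these is at most $\min(\lambda,2)$. Since $U$ has its range in $\mathcal L$, we conclude that $U\preceq C-G$. ∎

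**Completing the proof.** Let
$$\mathcal U=\{U:\ 0\preceq U\preceq C-G,\ \ U_{ii}=1-\theta\text{ for all }i\}.$$
The matrix $U$ in Lemma 3 belongs to $\mathcal U$, because $U_{ii}=\mathbb Ez_i^2-\mathbb E(x_i^{(0)})^2$. Applying the lemma to $\sqrt\theta$ times a completely randomized assignment gives some $U^{(0)}\in\mathcal U$.

Suppose that $U^{(k)}\in\mathcal U$ is given. The matrix $\Gamma=C-G-U^{(k)}$ satisfies $0\preceq\Gamma\preceq2I$ and $\Gamma_{ii}\le\theta$, so $(\Gamma^2)_{ii}\le2\theta$. The matrix $G$ satisfies $G_{ii}\le\omega$ and $(G^2)_{ii}\le\kappa$. By Lemma 1, the choice of $\theta$ and (A3), each is the covariance of a symmetric vector with coordinates bounded by $1/4$.

Let $x^{(0)}$ be the sum of these two vectors, drawn independently. It lies in $\mathcal L\cap[-\frac12,\frac12]^N$ and has covariance $C-U^{(k)}$, whose diagonal entries equal $\theta$. Lemma 3 now gives a matrix $U^{(k+1)}\in\mathcal U$ and a random $z^{(k)}\in\mathcal Z$ with
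$$\mathbb E\,z^{(k)}z^{(k)\top}=C-U^{(k)}+U^{(k+1)} .$$
Averaging over $k=0,\dots,n-1$ shows that
$$C+\frac{U^{(n)}-U^{(0)}}n$$
is attainable. The set $\mathcal U$ is bounded and the attainable set is closed. Letting $n\to\infty$ shows that $C$ is attainable. ∎

### Proof of theorem 2

**Part i).** With free group sizes, let $N\ge3$ be odd. Let $C$ have eigenvalue $\lambda<1$ on $\mathbf 1$ and $(N-\lambda)/(N-1)$ on its orthogonal complement. This is a target with $\kappa\le1/(N-1)$. Since $(\mathbf 1^\top z)^2\ge1$, it is not attainable for $\lambda<1/N$. At $\lambda=1/N$ we have $\rho=(N-1)/(N+1)<1$. Take $N$ large and $\lambda$ slightly below $1/N$.

Under forced balance, use $m$ and $u$ from Section 2.1. Let $C$ have eigenvalue 0 on $\mathbf 1$, $\lambda<1$ on $u$, and $\mu=(2m-\lambda)/(2m-2)$ on their orthogonal complement. This is a target with $\kappa\le1/(m-1)$. By (2), it is not attainable for $\lambda<2/m$. The maximum defining $\rho$ is reached when $i$ is a man and $j$ is a woman, and equals
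$$\frac2{m\lambda}+\frac{2-2/m}\mu-2 .$$
At $\lambda=2/m$ this is $1-4/(m+1)<1$. Take $m$ large and $\lambda$ slightly below $2/m$.

**Part ii).** For any target $R$ and $t\in[0,1)$, the target $C=tR+(1-t)\Sigma_0$ satisfies
$$\kappa(C)\le\kappa(R)\le N,\qquad\omega(C)\le2t+2/N,\qquad\rho(C)\le\frac{2t}{1-t}. \tag{A8}$$
The first bound follows from $\kappa(C)=\kappa(\Sigma_0)+t^2\Delta(R)$. For the second, an eigenvalue $\lambda$ of $R$ on $\mathcal L$ becomes $t\lambda+(1-t)\nu$. Its distance from 1 is at most $t|\lambda-1|+\nu-1$. Under forced balance the direction $\mathbf 1$ contributes a further $1/N$ to each diagonal entry of $|C-I|$. The third bound follows from $C\succeq(1-t)\Pi$.

Alon et al. (2006) prove that there is a $c_0>0$ with the following property. For every $n\ge2$ there are an $n\times n$ correlation matrix $R^*$ and a symmetric matrix $W$ with zero diagonal such that
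$$\operatorname{tr}(WR^*)\ge c_0w^*\log n,\qquad w^*:=\max_{z\in\{-1,1\}^n}z^\top Wz>0 .$$
With free group sizes, take $R=R^*$. Under forced balance, take $N=2n$ and
$$R=\begin{pmatrix}R^*&-R^*\\-R^*&R^*\end{pmatrix}.$$
Let $C'$ be the leading $n\times n$ block of $C$. Since $\mathbf 1^\top W\mathbf 1\le w^*$, in both regimes $\operatorname{tr}(WC')\ge(tc_0\log n-1)w^*$. Attainability requires $\operatorname{tr}(WC')\le w^*$, and hence
$$t\le\frac2{c_0\log n}. \tag{A9}$$
So for $t=3/(c_0\log n)$ and large $n$, the target $C$ is not attainable. By (A8), both $\rho(C)$ and $\omega(C)f(\kappa(C))$ tend to zero. ∎

### Proof of theorem 3

**Part i).** Write $\Delta=\Delta(R)$. If $\Delta=0$, then $R=\Sigma_0$. Otherwise put $s=(b+\delta)\Delta$, which is less than 1 for small $\kappa_0$. Let $A=(1-s)(R-\Sigma_0)$ and $C=\Sigma_0+A$. On $\mathcal L$,
$$C^+=\nu^{-1}\Pi-\nu^{-2}A+\nu^{-2}AC^+A,\qquad C^+\preceq s^{-1}\Pi .$$
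The matrix $A$ has zero diagonal and columns of length at most $\sqrt\Delta$. So $|v^\top Av|\le2\sqrt\Delta$ and $\|Av\|^2\le b\Delta$ for $v\in\mathcal V$. Since $\nu\ge1$,
$$\rho(C)\le2\sqrt\Delta+\frac b{b+\delta}.$$
For small $\kappa_0$, Condition 1 holds with $\varepsilon=\delta/(2b+2\delta)$. Condition 2 holds too, because $\kappa(C)\le\kappa_0$. By Theorem 1, $C$ is attainable.

For sharpness with free group sizes, let $N$ be odd and let all off-diagonal entries of $R$ equal $-1/(N-1)$. Then $\Delta=1/(N-1)$, and $(\mathbf 1^\top z)^2\ge1$ forces $s(R)\ge1/N=\Delta/(1+\Delta)$. Under forced balance, take $R$ from Section 2.1. Then
$$\Delta=\frac1{m-1}-\frac1{2m-1}\sim\frac1N,$$
and (2) forces $s(R)\ge4(N-1)/N^2\sim4\Delta$.

**Part ii).** Take $t=c_1/\log(2+\kappa(R))$ in (A8), with $c_1$ so small that $t\le1/5$. Then $\rho(C)\le1/2$ and
$$\omega(C)\log(2+\kappa(C))\le2c_1+\frac{2\log(2+N)}N .$$
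For small $c_1$ and large $N_0$, Theorem 1 applies with $\varepsilon=1/2$. Hence $1-s(R)\ge t$.

The targets used for (A9) have $\kappa(R)\le2n$ and $1-s(R)\le2/(c_0\log n)$. Thus $1-s(R)=O(1/\log(2+\kappa(R)))$ along this sequence. The bound just proved shows that $\kappa(R)\to\infty$ there. ∎

### Proof of theorem 4

Let $\mathcal A$ be the space of symmetric matrices with zero diagonal and zero row sums. Put
$$\tilde P=P-\Pi\operatorname{diag}(a)\Pi,\qquad a_i=\frac{Nh_i}{N-2}-\frac d{(N-1)(N-2)} .$$
This is the U-centering of Székely and Rizzo (2014). Since $\sum_ia_i=d\nu$, we have
$$(\Pi\operatorname{diag}(a)\Pi)_{ii}=a_i(1-2/N)+d\nu/N^2=h_i,$$
so $\tilde P\in\mathcal A$. The matrix $P-\tilde P$ is orthogonal to $\mathcal A$ in the trace inner product. Therefore
$$\|\tilde P\|_F^2=\operatorname{tr}(P\tilde P)=d-\sum_ia_ih_i=q .$$

For any design, $A=\Sigma-\Sigma_0$ lies in $\mathcal A$, and
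$$\bar\varphi=\frac1{N-1}+\frac{\|A\|_F^2}{N^2},\qquad\nu(d-\mathbb EM)=-\operatorname{tr}(\tilde PA).$$
Cauchy–Schwarz gives (3). If $q>0$, equality holds for a design with covariance
$$C=\nu(\Pi-t\tilde P),\qquad t=(1-r)d/q,$$
and such a design has $\mathbb EM=rd$. It remains to show that $C$ is attainable.

We may assume $h\le0.01$. Since $h\ge d/N$, this gives $N\ge100$. Then $-0.2h\le a_i\le1.2h$ and $q\ge d(1-1.2h)>0$. For $r\in[6h,1]$,
$$0\le t\le\frac{1-r}{1-1.2h}\le1-r+1.2h\le1-4.8h .$$
It follows that
$$4.6h\,P+(1-h)(\Pi-P)\preceq C\preceq\nu(1+1.2h)I .$$
So $C$ is a target with range $\mathcal L$. The upper bound gives $\kappa(C)\le3h$. Since $v^\top Pv\le4h$ for $v\in\mathcal V$, the lower bound gives
$$\rho(C)\le\frac4{4.6}+\frac{2h}{1-h}\le0.9 .$$
For small $c_2$, Theorem 1 applies with $\varepsilon=0.1$. ∎

### Proof of theorem 5

Put $W=I+XX^\top$. The minimum in (4) equals $y^\top W^{-1}y$, so (4) says that $\Sigma\preceq tW^{-1}$. Also $\min_i(W^{-1})_{ii}=1-\ell$. Comparing diagonals gives $t^*\ge1/(1-\ell)$.

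For the converse, put $\delta=\varepsilon/4$ and assume $c_3<\delta/4$. Fix $t$ with $(1-\ell)^{-1}<t\le1+2c_3$. The numbers $u_i=t(W^{-1})_{ii}-1$ lie in $(0,2c_3]$. Let $\psi$ minimize the coercive function
$$\sum_iu_i\psi_i-\delta t\log\det\big(\operatorname{diag}(\psi)+XX^\top\big)$$
over $[1,\infty)^N$, and put $U=\delta t(\operatorname{diag}(\psi)+XX^\top)^{-1}$.

The first-order conditions give $U_{ii}\le u_i$, with equality if $\psi_i>1$. If $\psi_i=1$, then
$$U_{ii}\ge\frac{\delta t}{1+\|x_i\|^2}\ge\frac\delta2>u_i,$$
a contradiction. Thus $U_{ii}=u_i$ for all $i$. Moreover, $0\preceq U\preceq\delta tW^{-1}$.

Hence $C=tW^{-1}-U$ is a target with
$$(1-\delta)W^{-1}\preceq C\preceq tW^{-1}\preceq tI .$$
This gives $(C^{-1})_{ii}\le(2-\varepsilon)/(1-\delta)\le2-\varepsilon/2$ and $\kappa(C)\le2c_3$. For small $c_3$, Theorem 1 shows that $C$ is attainable, so $t^*\le t$. Now let $t$ decrease to $1/(1-\ell)$.

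For the last claim, let $N\ge3$ be odd and $X=\sqrt a\,\mathbf 1$. Then $\ell=a/(1+Na)\to0$ as $N\to\infty$. Since $\mathbf 1^\top\Sigma\mathbf 1\ge1$ and $\mathbf 1^\top W^{-1}\mathbf 1=N/(1+Na)$,
$$t^*\ge\frac{1+Na}N>\frac{1+Na}{1+(N-1)a}=\frac1{1-\ell}$$
whenever $a>1$. ∎
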